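# A Maximum Principle with Homogenized Adjoint Equation for Parabolic Control Problems with Lipschitz, Strongly Monotone Flux

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

Necessary conditions for a control problem are usually obtained by linearizing the state equation and attaching a multiplier to it. *Staib* ([16], Theorem 3.2) did this for the equation

$$y_t-\operatorname{div}G(y,\nabla y)=B(u)$$

and a Lipschitz cost functional. In his theorem the flux $G$ is differentiable, the control set has interior points, and there are no state constraints.

State constraints and nonsmooth dependence on $y$ have been treated since (see Remark 3.7). We know of no maximum principle that allows a general Lipschitz dependence on $\nabla y$. The natural guess is an adjoint equation whose coefficient is a selection of Clarke's generalized Jacobian of $G$. Smoothing does not prove this, because the smoothed coefficients and the gradients of the adjoint states both converge only weakly.

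We show that the guess is false and determine what replaces it. We assume that the domain is bounded and Lipschitz, and that $G$ is globally Lipschitz in $(y,\nabla y)$ and strongly monotone in $\nabla y$. Monotonicity takes the place of Staib's hypothesis that the linearized equation is solvable. The results are as follows.

- The maximum principle holds with a coefficient in the *H-closure* of the Jacobian, that is, with a homogenization limit of selections (Theorem 3.4). The control values may range over any separable metric space. Finitely many Lipschitz equality and inequality constraints, including pointwise state constraints, are admitted in Fritz John form.
- No homogenization occurs where the elements of the Jacobian differ by matrices of rank at most one. In particular, Clarke's form holds in one space dimension, and for differentiable $G$ we recover Staib's adjoint equation.
- For fluxes that may depend measurably on $(x,t)$, every adjoint state allowed by the H-closure is needed in some problem with the same Jacobian (Theorem 3.5).
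- In every dimension $n\ge2$, Clarke's form fails for an explicit flux $G(y,\nabla y)$ with a convex $C^1$ integrand and no constraints (Example 3.6).

Section 2 contains a multiplier rule for a nonconvex family of linearizations. In Section 3 we identify this family for the control problem.

Let $\Omega\subseteq\mathbb R^n$ be a bounded Lipschitz domain, $I=(0,T)$ and $Q=\Omega\times I$. We write $q=(x,t)$, $Dh=(h,\nabla h)$, $V=H_0^1(\Omega)$ and $W=\{y\in L^2(I;V)\mid y_t\in L^2(I;V^*)\}$. We fix $\kappa\in(n+2,\infty)$, $r=\kappa/(\kappa-1)$ and $0<\alpha\le L$. Let $\mathcal M$ be the set of $n\times(1+n)$ matrices $M=(b,A)$ with $|M\zeta|\le L|\zeta|$ and $A\xi\cdot\xi\ge\alpha|\xi|^2$ for all $\zeta,\xi$. Clarke's directional derivative, gradient and Jacobian [5] are denoted by $f^\circ$, $\partial f$ and $\partial_Cg$.

**Definition 1.1** Let $g:\mathbb R^{1+n}\to\mathbb R^n$ be Lipschitz, let $g_\rho(\zeta)=\rho^{-1}(g(z+\rho\zeta)-g(z))$, and let $\varphi_\delta$ be a standard mollifier. The *tangent Jacobian* $\partial_*g(z)$ is the closed convex hull of all cluster points, as $\rho\to0_+$, of the matrices $(g_\rho*\varphi_\delta)'(\zeta)$, where $\zeta$ and $\delta>0$ are arbitrary but fixed.

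These matrices are averages of $g'$ over balls shrinking to $z$, so $\partial_*g(z)\subseteq\partial_Cg(z)$. If $g$ is Gâteaux differentiable at $z$, then $\partial_*g(z)=\{g'(z)\}$. The matrices are locally Lipschitz in $(\zeta,\delta)$, uniformly in $\rho$. Hence, for fixed $\delta$ and $R$,

$$\sup_{|\zeta|\le R}\operatorname{dist}\big((g_\rho*\varphi_\delta)'(\zeta),\partial_*g(z)\big)\to0\qquad(\rho\to0_+).\tag{1}$$

Rational $\zeta,\delta,\rho$ suffice in the definition. Thus $\partial_*g(z)$ depends measurably on a parameter if $g$ and $z$ do.

**Definition 1.2** A *coefficient* is a bounded measurable matrix function $M=(b,A)$ on $Q$ with $A$ uniformly coercive. For $k\in L^2(I;V^*)$, let $S_Mk\in W$ solve

$$h_t-\operatorname{div}(MDh)=k,\qquad h(0)=0.$$

Coefficients $M_j$ with values in $\mathcal M$ *H-converge* to a coefficient $M$ if, for every $k$, we have $S_{M_j}k\rightharpoonup S_Mk$ in $L^2(I;V)$ and $M_jDS_{M_j}k\rightharpoonup MDS_Mk$ in $L^2(Q)$.

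A *field* is a measurable multifunction $\mathcal K$ on $Q$ whose values are nonempty convex compact subsets of $\mathcal M$. Its *H-closure* $\mathcal K^H$ is the set of H-limits of sequences of measurable selections. A set of matrices has *rank one* if any two of its elements differ by a matrix of rank at most one.

The next notion is a variant of the derivate containers of *Warga* [19] and the multidifferentials of *Sussmann* [17]. Put $\Delta_m=\{\gamma\in\mathbb R_+^m\mid\sum\gamma_i\le1\}$.

**Definition 1.3** Let $X$ be a normed space and $0\in\mathcal A\subseteq X$. A set $\mathcal L$ of sequences in $X$ *linearizes* $\mathcal A$ if there are numbers $\rho_m>0$, continuous maps $\Phi_m:\Delta_m\to X$ and $C^1$ maps $\Psi_m:\mathbb R^m\to X$ with $\Psi_m(0)=0$ such that:

(L1) $\rho_m\Phi_m(\Delta_m)\subseteq\mathcal A$.

(L2) $\sup_{\Delta_m}(\|\Phi_m-\Psi_m\|+\rho_m\|\Psi_m\|)\to0$.

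(L3) If $m_j\to\infty$ and $\gamma^j\in\Delta_{m_j}$, there are a subsequence and $(x_i)\in\mathcal L$ with $\partial_i\Psi_{m_j}(\gamma^j)\to x_i$ for every $i$.

## 2 Necessary Optimality Conditions

**Theorem 2.1** *Let $\mathcal L$ linearize $\mathcal A$, and let $f=(f_0,\dots,f_l):X\to\mathbb R^{1+l}$ be Lipschitz near $0$. Suppose that $0$ is a local minimizer of $f_0$ on $\mathcal A$ subject to $f_i\le0$ for $1\le i\le l'$ and $f_i=0$ for $l'<i\le l$. Then there are $\lambda\in\mathbb R^{1+l}$ with*

$$|\lambda|=1,\qquad\lambda_0,\dots,\lambda_{l'}\ge0,\qquad\lambda_i=0\ \text{ for inactive constraints},\tag{2}$$

*a sequence $(x_i)\in\mathcal L$ and $x^*\in\partial(\lambda\cdot f)(0)$ such that $x^*(x_i)\ge0$ for all $i$.*

**Proof.** Discard the inactive constraints and normalize $f(0)=0$. Let $P=\{\lambda\mid\lambda_0,\dots,\lambda_{l'}\ge0\}$, and let $P_1$ be the set of its unit vectors. By the Hahn–Banach theorem it suffices to find $\lambda\in P_1$ and $(x_i)\in\mathcal L$ with $(\lambda\cdot f)^\circ(0;\cdot)\ge0$ on the convex hull of the $x_i$. Suppose there are none.

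Then there is $\delta>0$ such that, for all large $m$ and all $(\gamma,\lambda)\in\Delta_m\times P_1$, some $v\in\Delta_m$ satisfies

$$(\lambda\cdot f)^\circ\big(\rho_m\Psi_m(\gamma);\Psi_m'(\gamma)v\big)<-\delta.\tag{3}$$

Indeed, otherwise there are $m_j\to\infty$, $\gamma^j$ and $\lambda^j\to\lambda$ for which the left side is at least $-1/j$ for all $v\in\Delta_{m_j}$. The function $(\lambda,x,h)\mapsto(\lambda\cdot f)^\circ(x;h)$ is upper semicontinuous, so (L2) and (L3) give a pair of the excluded kind.

Fix a large $m$ and omit the index. For fixed $v$, (3) is an open condition on $(\gamma,\lambda)$, and its left side is convex in $v$. A finite Lipschitz partition of unity therefore gives a Lipschitz map $v:\Delta_m\times P_1\to\Delta_m$ satisfying (3). Extend it to all $\gamma\in\mathbb R^m$ by projection, and solve

$$\partial_s\gamma=v(\gamma,\lambda),\qquad\gamma(0,\lambda)=0.$$

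The solution is continuous in $(s,\lambda)$, and $\gamma(s,\lambda)\in s\Delta_m$ for $0\le s\le1$. By (3), the Lipschitz function $s\mapsto\lambda\cdot f(\rho\Psi(\gamma(s,\lambda)))$ has derivative at most $-\rho\delta$ almost everywhere. If $m$ is large enough, (L2) gives

$$\lambda\cdot f\big(\rho\Phi(\gamma(1,\lambda))\big)\le-\rho\delta/2\qquad(\lambda\in P_1).$$

On the convex compact set $P_0=\{\lambda\in P\mid|\lambda|\le1\}$ define the continuous map

$$\Theta(s\lambda)=f\big(\rho\Phi(\gamma(s,\lambda))\big)+(\rho\delta/4,0,\dots,0),\qquad0\le s\le1,\ \lambda\in P_1.$$

Then $\lambda\cdot\Theta(\lambda)<0$ on $P_1$. Brouwer's theorem, applied to the projection of $\lambda+\Theta(\lambda)$ onto $P_0$, gives $\bar\lambda\in P_0$ with $\Theta(\bar\lambda)\cdot(\lambda-\bar\lambda)\le0$ for all $\lambda\in P_0$. Taking $\lambda=0$ shows that $|\bar\lambda|<1$. Consequently $\Theta(\bar\lambda)\cdot\lambda\le0$ for all $\lambda\in P$.

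The corresponding point of $\rho\Phi(\Delta_m)\subseteq\mathcal A$ is thus feasible and has $f_0\le-\rho\delta/4$. By (L2) it is arbitrarily close to $0$ for large $m$, a contradiction. $\diamond$

The method is that of Warga's open mapping arguments. It never passes to the convex hull of $\mathcal L$. This matters because a convex combination of solution operators need not be the solution operator of a differential equation.

## 3 Optimal Control Problem

Let $y_0\in L^2(\Omega)$ and $J=(J_0,\dots,J_l)$ be given.

**Problem (P):** Minimize $J_0(y,u)$ over $y\in W$ and $u\in U_0$ subject to

$$y_t-\operatorname{div}G(q,Dy)=B(u),\qquad y(0)=y_0,\tag{4}$$

$$J_i(y,u)\le0\quad(1\le i\le l'),\qquad J_i(y,u)=0\quad(l'<i\le l).$$

A control is admissible if $B(u)\in L^2(Q)$ and $J$ is defined at the resulting pair. Let $(\bar y,\bar u)$ be a solution. We assume (A0) and one of (A1), (A1').

(A0) (Flux) $G$ is measurable in $q$ and $L$-Lipschitz in $\zeta=(y,\xi)$, with $G(\cdot,0)\in L^2(Q)$ and

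$$(G(q,y,\xi)-G(q,y,\tilde\xi))\cdot(\xi-\tilde\xi)\ge\alpha|\xi-\tilde\xi|^2.$$

(A1) (Pointwise control constraints) $U_0$ consists of the measurable maps from $Q$ to a separable metric space $\mathcal U$, and

$$B(u)(q)=B(q,u(q)),\qquad J(y,u)=f(y)+\int_QF(q,y,u)\,dq,$$

where $B$ and $F$ are Carathéodory functions. The map $h\mapsto f(\bar y+h)$ is Lipschitz near $0$ in $C(\overline Q)$. On $[\bar y(q)-1,\bar y(q)+1]$, the function $F(q,\cdot,v)$ has Lipschitz constant $L_F(q,v)$, where $L_F$ is Carathéodory and $L_F(\cdot,\bar u)\in L^1(Q)$.

(A1') (Convex control set) $U_0-\bar u$ is a convex subset of a separable normed space $U$. The map $w\mapsto B(\bar u+w)-B(\bar u)\in L^\kappa(Q)$ is Lipschitz near $0$ and has a Gâteaux derivative $B'$ at $0$. The map $(h,w)\mapsto J(\bar y+h,\bar u+w)$ is Lipschitz near $0$ in $C(\overline Q)\times U$.

We often suppress $q$. After the substitution $y=e^{ct}\tilde y$ with large $c$, the spatial operator in (4) is Lipschitz and strongly monotone. Hence (4) is uniquely solvable in $W$ for every right side $k\in L^2(I;V^*)$ ([20], Chapter 30). For $y_0=0$ we call the solution $S_Gk$.

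We use three classical results on linear equations with bounded measurable coefficients and zero initial and boundary values. Each also holds backward in time.

(R) (Hölder estimate; [9], Chapter III, §§7, 10 and Chapter V, §§1, 2.) If $A$ is uniformly coercive and $h_t-\operatorname{div}(A\nabla h+bh)+c\cdot\nabla h=k+\operatorname{div}e$, then
$$\|h\|_{C^\beta(\overline Q)}\le C(\|k\|_{L^\kappa}+\|e\|_{L^\kappa}).$$
Here $\beta>0$ and $C$ depend only on $Q$, $\kappa$, the coercivity constant and the bounds of the coefficients.

(H) (Compactness; [21], see also [7].) Every sequence $(0,A_j)$ with values in $\mathcal M$ has a subsequence that H-converges to some $(0,A)$ with $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $|A\xi|\le L^2|\xi|/\alpha$.

(M) (Meyers estimate; [2], Chapter 2, Theorem 2.2.) On a cylinder with smooth bounded base there are $s>2$ and $C$ such that $\|\nabla S_{(0,A)}k\|_{L^s}\le C\|k\|_{L^s(W^{-1,s})}$ whenever $(0,A)$ has values in $\mathcal M$.

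Let $M=(b,A)$ be a coefficient and $\mu\in C(\overline Q)^*$. By (R), there is a unique $p\in L^r(I;W_0^{1,r}(\Omega))$ with

$$\langle k,p\rangle=\langle\mu,S_Mk\rangle\qquad\forall\,k\in L^\kappa(I;W^{-1,\kappa}(\Omega)).\tag{5}$$

We call $p$ the *adjoint state of $(M,\mu)$*. It is the solution by transposition of

$$-p_t-\operatorname{div}(A^\top\nabla p)+b\cdot\nabla p=\mu|_Q,\qquad p(T)=\mu|_{\Omega\times\{T\}}.\tag{6}$$

**Lemma 3.1** *Let $y,\tilde y$ solve (4) with fluxes $G,\tilde G$ satisfying (A0) and right sides $k,\tilde k$. With constants depending only on $Q,\alpha,L,\kappa$:*

*(a)* $\|y-\tilde y\|_W\le C\big(\|k-\tilde k\|_{L^2(I;V^*)}+\|G(Dy)-\tilde G(Dy)\|_{L^2}\big)$.

*(b) If $G=\tilde G$ and $k-\tilde k\in L^2(Q)$, then*

$$\|y-\tilde y\|_{C^\beta(\overline Q)}\le C\|k-\tilde k\|_{L^\kappa},\qquad\|D(y-\tilde y)\|_{L^r}\le C\|k-\tilde k\|_{L^1}.$$

**Proof.** For (a), test the difference of the equations with $y-\tilde y$ and use Gronwall's lemma.

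By (a) and mollification in $\zeta$, it suffices to prove (b) for smooth $G$. Then $y-\tilde y=S_M(k-\tilde k)$, where $M=\int_0^1G'(D\tilde y+\theta D(y-\tilde y))\,d\theta$ has values in $\mathcal M$. The first estimate is (R). For the second, take $e=(e_0,e')\in L^\kappa$, and let $v$ solve the backward equation in (6) with right side $e_0-\operatorname{div}e'$ and $v(T)=0$. By (R),

$$\int_Qe\cdot D(y-\tilde y)=\int_Q(k-\tilde k)v\le C\|k-\tilde k\|_{L^1}\|e\|_{L^\kappa}.\qquad\diamond$$

The next lemma collects standard properties of H-convergence in the form we need. The proof uses the oscillating test functions of *Murat* and *Tartar* (see [18], [21]).

**Lemma 3.2** *Every sequence $M_j=(b_j,A_j)$ with values in $\mathcal M$ has an H-convergent subsequence. If $M_j$ H-converges to $M=(b,A)$, the following hold.*

*(a) Let $h_j\rightharpoonup h$ and $v_j\rightharpoonup v$ in $L^2(t_1,t_2;H^1(\Omega))$. If $\partial_th_j-\operatorname{div}(M_jDh_j)$ is independent of $j$, then $M_jDh_j\rightharpoonup MDh$. If $\partial_tv_j+\operatorname{div}(A_j^\top\nabla v_j)$ is independent of $j$, then $M_j^\top\nabla v_j\rightharpoonup M^\top\nabla v$.*

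*(b) $S_{M_j}\to S_M$ in the operator norm from $L^\kappa(Q)$ to $C(\overline Q)$.*

*(c) Let $N_j$ H-converge to $N$, let $0\le d\in L^\infty(Q)$, and suppose $(|M_j-N_j|-d)^+\to0$ in measure. Then $|M-N|\le Cd$ a.e., where $C=C(n,\alpha,L)$.*

**Proof.** *A product formula.* Let $h_j,v_j$ converge as in (a), and let $\tau_j\rightharpoonup\tau$ and $\sigma_j\rightharpoonup\sigma$ in $L^2$. Suppose that $\partial_th_j-\operatorname{div}\tau_j$ and $\partial_tv_j+\operatorname{div}\sigma_j$ are independent of $j$. Then $h_j$ and $v_j$ converge strongly in $L^2$ by the Aubin–Lions lemma, and

$$\tau_j\cdot\nabla v_j-\sigma_j\cdot\nabla h_j\to\tau\cdot\nabla v-\sigma\cdot\nabla h\quad\text{in distributions}.\tag{7}$$

To see this, subtract the limits, so that all of them vanish. The left side then equals $\operatorname{div}(v_j\tau_j-h_j\sigma_j)-\partial_t(h_jv_j)$, which tends to $0$.

*Compactness.* Extend $A_j$ by $\alpha\,\mathrm{Id}$ to a smooth cylinder containing $\overline Q$ in its interior. Apply (H) backward in time to $A_j^\top$, and call the limit $A^\top$. For $\eta\in\mathbb R^n$, let $w$ be $\eta\cdot x$ times a fixed cutoff equal to $1$ on $Q$. Let $w_j$ solve the backward problem for $A_j^\top$ with right side $-w_t-\operatorname{div}(A^\top\nabla w)$.

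On $Q$ we have $w_j\rightharpoonup\eta\cdot x$ and $A_j^\top\nabla w_j\rightharpoonup A^\top\eta$, and $\nabla w_j$ is bounded in $L^s$ by (M). Apply (7) with $h_j=v_j=w_j$ and $\sigma_j=-\tau_j=A_j^\top\nabla w_j$. It gives $A_j\nabla w_j\cdot\nabla w_j\rightharpoonup A\eta\cdot\eta$ in $L^{s/2}(Q)$. Thus

$$\limsup_j\int_Q\theta|\nabla w_j|^2\le C|\eta|^2\int_Q\theta\qquad(0\le\theta\in L^\infty(Q)).\tag{8}$$

Since $w_j$ is linear in $\eta$, a further subsequence satisfies $b_j\cdot\nabla w_j\rightharpoonup b\cdot\eta$ for some $b$ and all $\eta$. By (8), $|b|\le C(n,\alpha,L)$. Put $M=(b,A)$.

Let $h_j$ be as in (a), and let $\tau$ be a weak cluster point of $\tau_j=M_jDh_j$. With $v_j=w_j$ and $\sigma_j=A_j^\top\nabla w_j$, the left side of (7) is $h_jb_j\cdot\nabla w_j$. Hence $hb\cdot\eta=\tau\cdot\eta-A\nabla h\cdot\eta$, that is, $\tau=MDh$. Applied to weak cluster points of $S_{M_j}k$, this shows that the subsequence H-converges to $M$.

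(a) Now let the whole sequence H-converge to $M$. For $h\in C_c^\infty(Q)$, the functions

$$h_j=S_{M_j}(h_t-\operatorname{div}(MDh))\quad\text{satisfy}\quad h_j\rightharpoonup h,\quad M_jDh_j\rightharpoonup MDh.\tag{9}$$

Any other H-limit $\tilde M$ then satisfies $\tilde MDh=MDh$ for all such $h$, so H-limits are unique. Every subsequence therefore has a further subsequence with functions $w_j$ belonging to the same $M$. This proves the first assertion.

For the second, let $(\sigma_0,\sigma)$ be a weak cluster point of $M_j^\top\nabla v_j$. Formula (7) with the functions (9) gives $h\sigma_0=MDh\cdot\nabla v-\sigma\cdot\nabla h$ for all $h\in C_c^\infty(Q)$. Hence $(\sigma_0,\sigma)=M^\top\nabla v$.

(b) Let $k_j\rightharpoonup k$ in $L^\kappa$. For $\psi\in L^2(Q)$, the adjoint states of $(M_j,\psi)$ are bounded in $W$, hence relatively compact in $L^2(Q)$. By (5), $S_{M_j}(k_j-k)\rightharpoonup0$ in $L^2(Q)$. So $S_{M_j}k_j-S_Mk_j$ tends to $0$ weakly, and then uniformly by (R). Since $L^\kappa$ is reflexive, (b) follows.

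(c) Take the functions (9) for $N_j$ and $N$. Formula (7) with $v_j=h_j$ and $\tau_j=-\sigma_j=N_jDh_j$ gives $N_jDh_j\cdot\nabla h_j\to NDh\cdot\nabla h$. By coercivity and the strong convergence of $h_j$,

$$\limsup_j\int\theta|Dh_j|^2\le C\int\theta|Dh|^2\qquad(0\le\theta\in C_c^\infty(Q)).$$

Formula (7) with $v_j=w_j$ gives $(N_j-M_j)Dh_j\cdot\nabla w_j\to(N-M)Dh\cdot\eta$. The $L^s$ bound implies $(|M_j-N_j|-d)^+|\nabla w_j|\to0$ in $L^2$. By the Cauchy–Schwarz inequality and (8),

$$\Big|\int\theta\,(N-M)Dh\cdot\eta\Big|\le C|\eta|\Big(\int\theta|Dh|^2\Big)^{1/2}\Big(\int\theta d^2\Big)^{1/2}.$$

Let $\theta$ concentrate at a Lebesgue point of $M$, $N$ and $d^2$. Since $\eta$ and the value of $Dh$ there are arbitrary, (c) follows. $\diamond$

**Lemma 3.3** *Let $\mathcal K$ be a field and $M\in\mathcal K^H$. Then $M(q)\in\mathcal K(q)$ for almost every $q$ at which $\mathcal K(q)$ has rank one.*

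**Proof.** Let the selections $M_j$ H-converge to $M$. Suppose first that $\mathcal K$ is a constant set of rank one. Fix $N_0=(b_0,A_0)\in\mathcal K$, and extend $M_j$ and $M$ by $N_0$ to $\mathbb R^n\times I$.

By convexity, every matrix in the span of $\mathcal K-\mathcal K$ has rank at most one. The sum $a\otimes\nu+\tilde a\otimes\tilde\nu$ has rank two unless $a,\tilde a$ or $\nu,\tilde\nu$ are dependent. So one of the following cases occurs, with a convex compact set $\mathcal C\ni0$.

*Case 1: $\mathcal K=N_0+\mathcal C\otimes\nu$ with fixed $\nu=(\nu_0,\nu')\ne0$.* Write $M_j=N_0+a_j\otimes\nu$. For the functions $w_j$ of the preceding proof, $(M_j-N_0)^\top\nabla w_j\in\mathbb R\nu$. Passing to the limit gives $M=N_0+a\otimes\nu$ for some bounded $a$. We must show that $a\in\mathcal C$ a.e.

Put $\phi=1/\nu_0$ if $\nu_0\ne0$, and $\phi=\nu'\cdot(x+tb_0)/|\nu'|^2$ otherwise. Then $\phi_t=\operatorname{div}(N_0D\phi)$ and $\nu\cdot D\phi=1$. On a slab $\mathbb R^n\times(t_1,t_2)$, let $z_j$ be the finite energy solution of

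$$\partial_tz_j-\operatorname{div}(M_jDz_j)=\operatorname{div}a_j,\qquad z_j(t_1)=0.\tag{10}$$

Set $h_j=\phi+z_j$ and $\pi_j=\nu\cdot Dh_j$. Then

$$\partial_th_j=\operatorname{div}(M_jDh_j)=\operatorname{div}(N_0Dh_j+a_j\pi_j).$$

Applying the constant coefficient operator $\nu\cdot D$ gives the Fokker–Planck equation

$$\partial_t\pi_j=\sum_{i,k}\partial_i\partial_k(A_j^{ik}\pi_j)+\operatorname{div}(b_j\pi_j),\qquad\pi_j(t_1)=1.$$

If $a_j$ is smooth with compact support, then $\pi_j$ is a bounded classical solution, and $\pi_j\ge0$ by the parabolic comparison principle. The same inequality holds in general. Indeed, mollification keeps $a_j$ in $\mathcal C$, and the corresponding solutions of (10) converge in $L^2(H^1)$ by the energy estimate.

By Lemma 3.2(a), $z_j$ converges weakly to the solution $z$ of (10) with data $M,a$. Moreover $(\pi_j,a_j\pi_j)\rightharpoonup(\pi,a\pi)$ on $\Omega\times(t_1,t_2)$, where $\pi=1+\nu\cdot Dz$. The cone $\{(\theta,\theta c)\mid\theta\ge0,\ c\in\mathcal C\}$ is closed and convex. Hence $a\in\mathcal C$ a.e. on $\{\pi>0\}$.

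Now divide $I$ into intervals of length at most $\varepsilon$, and carry this out on each slab. For every $\tilde a\in C_c^\infty$, the sum of the energy estimates gives

$$\|Dz\|_{L^2(\mathbb R^n\times I)}\le C\|a-\tilde a\|_{L^2}+C\sqrt\varepsilon\,\|\operatorname{div}\tilde a\|_{L^2}.$$

Thus $\pi\to1$ in $L^2(Q)$ as $\varepsilon\to0$, and $a\in\mathcal C$ a.e.

*Case 2: $\mathcal K=N_0+a\otimes\mathcal C$ with fixed $a\ne0$.* Write $M_j=N_0+a\otimes\nu_j$. For the functions (9), $(M_j-N_0)Dh_j\in\mathbb Ra$, so $M=N_0+a\otimes\nu$. Let $v_j=a\cdot x/|a|^2+z_j$, where

$$-\partial_tz_j-\operatorname{div}(A_j^\top\nabla z_j)=\operatorname{div}\nu_j',\qquad z_j(t_2)=0.$$

Then $\partial_tv_j+\operatorname{div}(A_j^\top\nabla v_j)=0$, and $\pi_j=a\cdot\nabla v_j$ solves

$$-\partial_t\pi_j=\sum_{i,k}\partial_i\partial_k(A_j^{ik}\pi_j),\qquad\pi_j(t_2)=1.$$

So again $\pi_j\ge0$. The second assertion of Lemma 3.2(a) identifies the limit problem and gives $\nu_j\pi_j=(M_j-N_0)^\top\nabla v_j\rightharpoonup\nu\pi$. As in Case 1, short slabs yield $\nu\in\mathcal C$ a.e.

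*General fields.* The nonempty convex compact rank one subsets of $\mathcal M$ form a separable space in the Hausdorff metric. Take $\mathcal K_0$ from a countable dense family, and let $d(q)$ be its distance from $\mathcal K(q)$. The projections $N_j$ of $M_j$ onto $\mathcal K_0$ satisfy $|M_j-N_j|\le d$. A subsequence H-converges, and its limit has values in $\mathcal K_0$ by the constant case. Lemma 3.2(c) gives $\operatorname{dist}(M,\mathcal K)\le(C+1)d$ a.e. Taking the infimum over the countable family proves the lemma. $\diamond$

**Theorem 3.4** (Necessary Conditions) *Let $(\bar y,\bar u)$ solve (P). Assume (A0) and one of (A1), (A1'), and put*

$$\mathcal K(q)=\partial_*G(q,D\bar y(q))\subseteq\partial_CG(q,D\bar y(q)).$$

*Then there are $\lambda$ satisfying (2), $\mu\in C(\overline Q)^*$ and $M\in\mathcal K^H$ such that the adjoint state $p$ of $(M,\mu)$ has the following properties.*

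*(a) Under (A1), $\mu\in\partial_y(\lambda\cdot J)(\bar y,\bar u)$, and for a.e. $q$,*

$$p(q)B(q,\bar u(q))+\lambda\cdot F(q,\bar y(q),\bar u(q))=\min_{v\in\mathcal U}\big\{p(q)B(q,v)+\lambda\cdot F(q,\bar y(q),v)\big\}.\tag{11}$$

*(b) Under (A1'), there is $\chi\in U^*$ with $(\mu,\chi)\in\partial(\lambda\cdot J)(\bar y,\bar u)$ and*

$$\chi(w)+\int_Qp\,B'w\ge0\qquad\forall\,w\in U_0-\bar u.\tag{12}$$

*(c) $M(q)\in\mathcal K(q)$ for a.e. $q$ at which $\mathcal K(q)$ has rank one.*

*The generalized gradients refer to state increments in $C(\overline Q)$. If $l=0$, then $\lambda_0=1$.*

**Proof.** *Step 1: the abstract problem.* We use $X=C(\overline Q)\times Z$ and directions $(k_i,c_i)\in L^\kappa(Q)\times Z$. Only admissible pairs $(y,u)$ solving (4) with $y-\bar y$ in a small ball of $C(\overline Q)$ are considered.

Under (A1'), let $Z=U$, let $(c_i)$ be dense in $U_0-\bar u$, and put $k_i=B'c_i$. Let $\mathcal A$ consist of the points $(y-\bar y,u-\bar u)$, and set $\hat f(h,w)=J(\bar y+h,\bar u+w)$.

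Under (A1), let $Z=\mathbb R^{1+l}$, let $\mathcal A$ consist of the points

$$\Big(y-\bar y,\ \int_Q[F(y,u)-F(y,\bar u)]\Big),$$

and set $\hat f(h,c)=J(\bar y+h,\bar u)+c$. For $v$ in a countable dense subset of $\mathcal U$ and $N\in\mathbb N$, put

$$Q_{v,N}=\{|B(v)-B(\bar u)|+|F(\bar y,v)-F(\bar y,\bar u)|+L_F(v)\le N\}.$$

Enumerate as $(u_i)$ the controls that equal $v$ on the intersection of some $Q_{v,N}$ with a rational box and equal $\bar u$ elsewhere. Put

$$k_i=B(u_i)-B(\bar u),\qquad c_i=\int_Q[F(\bar y,u_i)-F(\bar y,\bar u)].$$

In both cases $\hat f$ is Lipschitz near $0$ and equals $J(y,u)$ on $\mathcal A$. We show that

$$\mathcal L=\{(S_Mk_i,c_i)_{i\ge1}\mid M\in\mathcal K^H\}$$

linearizes $\mathcal A$. Fix $m$, and write $k_\gamma=\sum_{i\le m}\gamma_ik_i$ and $c_\gamma=\sum_{i\le m}\gamma_ic_i$. Constants $C_m$ may depend on $m$, but not on $\gamma\in\Delta_m$, $\rho$ or $\delta$.

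*Step 2: the smooth maps.* The fluxes

$$G_\rho(\zeta)=\rho^{-1}\big(G(D\bar y+\rho\zeta)-G(D\bar y)\big),\qquad G_{\rho,\delta}=G_\rho*\varphi_\delta-(G_\rho*\varphi_\delta)(0)$$

satisfy (A0), vanish at $\zeta=0$ and differ by at most $2L\delta$. Put

$$h_\gamma=S_{G_{\rho,\delta}}k_\gamma,\qquad\Psi(\gamma)=(h_\gamma,c_\gamma),\qquad M_\gamma=G_{\rho,\delta}'(Dh_\gamma).$$

By Lemma 3.1, $h_\gamma$ and $S_{G_\rho}k_\gamma$ are bounded by $C_m$ in $W\cap C^\beta(\overline Q)$ for $\gamma\in\Delta_m$, and their distance in $W$ is at most $C\delta$. By interpolation,

$$\sup_{\rho>0,\ \gamma\in\Delta_m}\|h_\gamma-S_{G_\rho}k_\gamma\|_{C(\overline Q)}\to0\qquad(\delta\to0).\tag{13}$$

A difference quotient of $h_\gamma$ in $\gamma_i$ has the form $S_Nk_i$, where $N$ is the mean of $G'_{\rho,\delta}$ along a segment. As the increment tends to $0$, $N\to M_\gamma$ in measure. Lemma 3.1(a) and dominated convergence give $S_Nk_i\to S_{M_\gamma}k_i$ in $W$, and the convergence is uniform by (R). The same argument shows that the limit is continuous in $\gamma$. Hence $\Psi$ is $C^1$, with $\Psi(0)=0$ and

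$$\partial_i\Psi(\gamma)=(S_{M_\gamma}k_i,c_i).\tag{14}$$

For $\gamma\in\Delta_m$ the set $\{|Dh_\gamma|>R\}$ has measure at most $C_m/R^2$. On its complement we use (1) and dominated convergence. Letting $R\to\infty$ afterwards, we obtain for fixed $\delta$

$$\sup_{\gamma\in\Delta_m}\int_Q\operatorname{dist}(M_\gamma,\mathcal K)\to0\qquad(\rho\to0).\tag{15}$$

*Step 3: the attainable maps.* For $\gamma\in\Delta_m$ we define a control $u^\gamma$ and let $\rho\Phi(\gamma)$ be its point in $\mathcal A$. The first component of $\Phi(\gamma)$ is then

$$S_{G_\rho}\big(\rho^{-1}(B(u^\gamma)-B(\bar u))\big).$$

We claim that $\Phi$ can be made continuous, with

$$\sup_{\gamma\in\Delta_m}\|\Phi(\gamma)-(S_{G_\rho}k_\gamma,c_\gamma)\|_X\to0\qquad(\rho\to0).\tag{16}$$

Under (A1'), take $u^\gamma=\bar u+\rho c_\gamma$. The difference quotients of the Lipschitz map $B$ converge uniformly on compact sets of directions, so the claim follows from Lemma 3.1(b).

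Under (A1), let $\rho<1/m$ and $j\in\mathbb N$. Put $u^\gamma=u_i$ on the disjoint sets

$$E_i=\Big\{q\in Q\ \Big|\ jx_1\in\big[\tfrac{i-1}m,\tfrac{i-1}m+\rho\gamma_i\big)+\mathbb Z\Big\},\qquad i\le m,$$

and $u^\gamma=\bar u$ elsewhere. As $j\to\infty$, $\rho^{-1}1_{E_i}-\gamma_i$ tends to $0$ weak-* as a function of $x$, uniformly in $\gamma$. The embedding $L^2(\Omega)\subseteq V^*$ is compact. Hence, by dominated convergence in $t$,

$$\rho^{-1}\sum_i1_{E_i}k_i\to k_\gamma\quad\text{in }L^2(I;V^*),$$

uniformly in $\gamma$. For fixed $\rho$ these functions are bounded in $L^\infty$. By Lemma 3.1, the first component of $\Phi(\gamma)$ tends to $S_{G_\rho}k_\gamma$ in $C(\overline Q)$, uniformly in $\gamma$. In particular $\|y-\bar y\|_\infty\le C_m\rho$ for large $j$.

For small $\rho$, the second component therefore differs from

$$\rho^{-1}\sum_i\int_{E_i}[F(\bar y,u_i)-F(\bar y,\bar u)]$$

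by at most $C_m\sum_i\int_{E_i}(L_F(u_i)+L_F(\bar u))$. As $j\to\infty$, the displayed sum tends to $c_\gamma$ and the error bound has a limit of at most $C_m\rho$, both uniformly in $\gamma$. Choosing $j=j(\rho)$ large gives (16). Continuity of $\Phi$ follows from Lemma 3.1(b) and dominated convergence.

*Step 4: conclusion.* For each $m$, choose $\delta$ so that the quantity in (13) is at most $1/m$. Then choose $\rho=\rho_m$ so that the quantities in (15) and (16), and $\rho\sup_{\Delta_m}\|\Psi\|$, are at most $1/m$. This gives (L1) and (L2).

For (L3), let $m_j\to\infty$ and $\gamma^j\in\Delta_{m_j}$. Let $M_j$ be the coefficients in (14), and let $N_j$ be their pointwise projections onto $\mathcal K$. Then $M_j-N_j\to0$ in $L^1$. By Lemma 3.2, with $d=0$ in part (c), both sequences H-converge along a subsequence to the same $M$. Thus $M\in\mathcal K^H$, and Lemma 3.2(b) gives (L3).

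Theorem 2.1 now yields $\lambda$, $M\in\mathcal K^H$ and $(\mu,\chi)\in\partial(\lambda\cdot\hat f)(0)$. By (5),

$$\int_Qp\,k_i+\chi(c_i)\ge0\qquad\text{for all }i.$$

Under (A1'), density gives (12). Under (A1), the form of $\hat f$ gives $\chi=\lambda$ and $\mu\in\partial_y(\lambda\cdot J)(\bar y,\bar u)$. Since the rational boxes are arbitrary, the expression minimized in (11) is, a.e. on $Q_{v,N}$, at least as large at $v$ as at $\bar u$. Letting $N\to\infty$ and using continuity in $v$ proves (11). Part (c) is Lemma 3.3. $\diamond$

We note some typical cases. A pointwise state constraint $g(q,y)\le0$, with $g$ uniformly Lipschitz in $y$, is expressed by $J_1=\operatorname{ess\,sup}_Qg(\cdot,y)$. If $J$ is Lipschitz in the state for the norm $\|h\|_{L^2(Q)}+\|h(T)\|_{L^2(\Omega)}$, then the data in (6) are square integrable and $p\in W$.

By (c), $M(q)=G'(q,D\bar y(q))$ at almost every point where this derivative exists. For differentiable $G$ and $l=0$, (6) and (12) are thus Staib's conditions, up to sign conventions.

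Part (c) also shows that $M$ is a selection of Clarke's Jacobian for the following fluxes satisfying (A0):

- all fluxes, if $n=1$;
- $G(\zeta)=\Gamma(\zeta,g(\zeta))$, with $\Gamma\in C^1$ and $g$ real valued and Lipschitz;
- $G(\zeta)=\Gamma(\zeta,g(\ell(\zeta)))$, with $\Gamma,\ell\in C^1$, $\ell$ real valued, and $g$ vector valued and Lipschitz.

In the last two cases the chain rule shows that the Jacobian has rank one. For general fluxes, no part of the H-closure can be discarded, in the following sense.

**Theorem 3.5** (Sharpness) *Let $\mathcal K$ be a field and $M\in\mathcal K^H$. There is a flux $G$ satisfying (A0) with constants $\alpha/2$ and $L+\alpha/2$ such that:*

*(a) $G(q,0)=0$ and $\partial_*G(q,0)=\partial_CG(q,0)=\mathcal K(q)$ a.e.*

*(b) $S_G:L^\kappa(Q)\to C(\overline Q)$ is Fréchet differentiable at $0$, with derivative $S_M$.*

*(c) Let $y_0=0$, $B(u)=u$, $U_0=L^\kappa(Q)$ and $l=0$. For every $\mu\in C(\overline Q)^*$ there is a convex $C^1$ cost with state derivative $\mu$ for which $(0,0)$ solves (P), and for which the adjoint state of $(M,\mu)$ is the only function satisfying (12).*

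**Proof.** Let selections $M_j$ H-converge to $M$. Choose selections $K_j$ such that every tail of $(K_j(q))$ is dense in $\mathcal K(q)$, by repeating the terms of a Castaing representation. Let $\Gamma_j(q,\theta)$ equal $M_j(q)$ for $\theta\le0$, $K_j(q)$ for $\theta=1$ and $M_{j+1}(q)$ for $\theta\ge2$, with affine interpolation. The path

$$\theta\mapsto\Gamma_j(q,\theta-jt/T),\qquad0\le\theta\le j+2,$$

leads from $M_j$ to $M_{j+1}$ through selections of $\mathcal K$, and it is Lipschitz in the supremum norm. For each $q$ it passes through $K_j(q)$. Each of its members equals $M_{j+1}$ before, and $M_j$ after, a time interval of length at most $2T/j$.

Join these paths and traverse them more and more slowly. We obtain selections $P_R$, $R\in\mathbb R$, constant for $R\le0$, whose speed in the supremum norm is at most $\alpha/2$ and tends to $0$ as $R\to\infty$. The cluster set of $P_R(q)$ as $R\to\infty$ is $\mathcal K(q)$.

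Moreover $P_R$ H-converges to $M$. Indeed, every sequence $R\to\infty$ has a subsequence along which $P_R$ H-converges and the short time intervals shrink to a point $t^*$. Compare it with $M_{j+1}$ on $\{t<t^*\}$ and with $M_j$ on $\{t>t^*\}$. Lemma 3.2(c), with $d$ vanishing on the respective set, identifies the limit as $M$.

Define $G(q,0)=0$ and

$$G(q,\zeta)=P_{-\log|\zeta|}(q)\,\zeta\qquad(\zeta\ne0).$$

(a) The difference $G'(q,\zeta)-P_{-\log|\zeta|}(q)$ is bounded by the speed of the path. This gives (A0) and $\partial_CG(q,0)\subseteq\mathcal K(q)$. Also $\rho^{-1}G(q,\rho\zeta)-P_{-\log\rho}(q)\zeta\to0$ locally uniformly in $\zeta$. Hence $\mathcal K(q)\subseteq\partial_*G(q,0)$.

(b) Let $\|k_j\|_{L^\kappa}=1$ and $\rho_j=e^{-R_j}\to0$, and put $h_j=\rho_j^{-1}S_G(\rho_jk_j)$. Fix $\varepsilon>0$. Let $N_j=P_{R_j-\log|Dh_j|}$ where $|Dh_j|\ge\varepsilon$, and $N_j=P_{R_j}$ elsewhere.

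Since $Dh_j$ is bounded in $L^2$ and the speed tends to $0$, we have $N_j-P_{R_j}\to0$ in measure. By Lemma 3.2, $N_j$ H-converges to $M$. Furthermore $h_j=S_{N_j}(k_j+\operatorname{div}e_j)$ with $|e_j|\le2L\varepsilon$. Lemma 3.2(b) and (R) give

$$\limsup_j\|h_j-S_Mk_j\|_{C(\overline Q)}\le C\varepsilon.$$

As $\varepsilon$ is arbitrary, (b) follows.

(c) Let $p$ be the adjoint state of $(M,\mu)$. By (b), (5) and Lemma 3.1, there is a continuous nondecreasing function $\epsilon$ with $\epsilon(0)=0$ and

$$\Big|\langle\mu,S_Gu\rangle-\int_Qpu\Big|\le\|u\|_{L^\kappa}\,\epsilon(\|u\|_{L^\kappa}).$$

Put $\omega(s)=\int_0^{2s}\epsilon$, so that $\omega(s)\ge s\epsilon(s)$. The functional

$$J_0(y,u)=\langle\mu,y\rangle-\int_Qpu+\omega(\|u\|_{L^\kappa})$$

is convex and $C^1$, and it is nonnegative on all solutions of (4). Its control derivative at $0$ is $\chi=-p$. Since $U_0$ is the whole space, only $p$ satisfies (12). $\diamond$

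The flux in Theorem 3.5 depends on $(x,t)$. The next example shows that Clarke's form also fails for fluxes of the form $G(y,\nabla y)$ considered in [16].

**Example 3.6** Let $n\ge2$. After a translation, let $\Omega_0\Subset\Omega$ be a ball about $0$ of radius at most $1$. Put $\Lambda(s)=\sqrt{1+\log^+(1/s)}$ and $\vartheta(y)=\max\{-1,\min\{y,1\}\}$, and define

$$a(y,s)=2+\sin\big((\Lambda(s)-1)\vartheta(y)\big),\qquad G(y,\xi)=a(y,|\xi-e_1|)(\xi-e_1),$$

with $G(y,e_1)=0$. We have $|s\,\partial_sa|\le1/(2\Lambda(s))\le1/2$ and $|s\,\partial_ya|\le s(\Lambda(s)-1)$. Both quantities are bounded and tend to $0$ as $s\to0$. Thus (A0) holds with $\alpha=1/2$, and

$$\partial_CG(y,e_1)\subseteq\{(0,c\,\mathrm{Id})\mid1\le c\le3\}.\tag{17}$$

Choose a time independent $\bar y\in C_c^\infty(\Omega)$ with $\bar y=x_1$ on $\Omega_0$. Let $y_0=\bar y$, $\mathcal U=\mathbb R$, $B(u)=u$ and $\bar u=-\operatorname{div}G(D\bar y)\in L^\infty$.

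Let $p(x,t)=p_1(|x|)p_2(t)$ be smooth with compact support in $\Omega_0\times I$. Here $p_1$ is nonincreasing and equals $1$ near $0$, and $0\le p_2\not\equiv0$. Put

$$A^*=\operatorname{diag}(\sqrt3,2,\dots,2),\qquad\psi=-p_t-\operatorname{div}(A^*\nabla p),\qquad\omega(s)=\int_0^s\frac{d\theta}{\Lambda(\theta)},$$

$$J_0(y,u)=\int_Q\big[\psi y-pu+C_0\,\omega(|u-\bar u|)\big].$$

The integrand is convex, Lipschitz and $C^1$ in $(y,u)$.

*For large $C_0$, the pair $(\bar y,\bar u)$ is the unique solution.* Let $k=u-\bar u$, $h=y-\bar y$ and $\varepsilon=\|k\|_{L^1}>0$. By Lemma 3.1(b), $\|Dh\|_{L^r}\le C\varepsilon$. We show that

$$\Big|\int_Q(\psi h-pk)\Big|\le C\varepsilon/\Lambda(\varepsilon).\tag{18}$$

This is clear if $\Lambda(\varepsilon)\le2$. Otherwise put $\nu=\Lambda(\varepsilon)-1\ge\Lambda(\varepsilon)/2$. The mean of $1/(2+\sin)$ is $1/\sqrt3$, so there is a periodic function $\phi$ with $(2+\sin s)(1+\phi'(s))=\sqrt3$. On $\Omega_0\times I$,

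$$h_t-\operatorname{div}\big(a(x_1+h,|\nabla h|)\nabla h\big)=k.$$

Test this with $p_\nu=p+\nu^{-1}\phi(\nu x_1)\partial_1p$. The functions $p_\nu-p$ and $\partial_t(p_\nu-p)$ are $O(1/\nu)$, and $\nabla p_\nu$ is bounded. With $\nabla'=(0,\partial_2,\dots,\partial_n)$ and $\Delta'=\nabla'\cdot\nabla'$,

$$(2+\sin\nu x_1)\nabla p_\nu=A^*\nabla p+\sin(\nu x_1)\nabla'p+O(1/\nu),$$

$$\int\sin(\nu x_1)\nabla'p\cdot\nabla h=-\nu^{-1}\int\cos(\nu x_1)\,\partial_1(h\Delta'p)=O(\varepsilon/\nu).$$

The left side of (18) is therefore at most

$$\frac{C\varepsilon}\nu+C\int_{\Omega_0\times I}\big|a(x_1+h,|\nabla h|)-2-\sin\nu x_1\big|\,|\nabla h|.$$

Where $\nabla h\ne0$, the first factor of the integrand is at most

$$|\Lambda(|\nabla h|)-\Lambda(\varepsilon)|+\min\{2,\nu|h|\}\le\frac{|\log(|\nabla h|/\varepsilon)|}{\Lambda(\varepsilon)}+2(\nu|h|)^{r-1}.$$

By $s|\log s|\le C(1+s^r)$ and Hölder's inequality, the integral is at most $C\varepsilon/\Lambda(\varepsilon)+C\nu^{r-1}\varepsilon^r$. Since $\nu^r\varepsilon^{r-1}$ is bounded for $\varepsilon<1$, (18) follows.

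On the other hand, Jensen's inequality gives

$$\int_Q\omega(|k|)\ge|Q|\,\omega(\varepsilon/|Q|)\ge\frac{\varepsilon}{2\Lambda(\varepsilon/(2|Q|))}\ge\frac{c_0\,\varepsilon}{\Lambda(\varepsilon)}$$

with $c_0>0$. Together with (18), this proves the assertion.

*No selection of Clarke's Jacobian gives an adjoint state.* Since $\omega'(0)=0$, condition (11) forces the adjoint state to be $p$. If $p$ solved (6) with $\mu=\psi$ and a selection of $\partial_CG(D\bar y)$, then (17) would give

$$\operatorname{div}(c\nabla p)=\operatorname{div}(A^*\nabla p)$$

with a scalar function $c(x,t)$. Test this with $v=x_1^2/|x|^2$, which is smooth near the support of $\nabla p$. Since $\nabla p\cdot\nabla v=0$, we obtain

$$0=\int_Q\partial_1p\,\partial_1v=\int_Qp_2(t)\,p_1'(|x|)\,\frac{2x_1^2(|x|^2-x_1^2)}{|x|^5}<0,$$

a contradiction. For $n=2$ this also shows that rank one cannot be replaced by rank two in Theorem 3.4(c).

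**Remark 3.7** We indicate the closest earlier work and the origin of the methods.

(a) Under differentiability assumptions, *Casas/Fernández/Yong* [3] treat quasilinear parabolic equations of polynomial growth. *Liu/Wang/Zhang* [11] treat terminal state constraints for smooth coefficients near a stationary solution. Assumption (A0) requires no differentiability, but it does not cover degenerate fluxes or superlinear growth.

(b) Nonsmooth semilinear equations are studied by *Meyer/Susu* [12] and *Christof/Clason/Meyer/Walther* [4]. The closest quasilinear result known to us is that of *Clason/Nhu/Rösch* [6]. They derive conditions of Clarke type, and strong stationarity, for the elliptic equation $-\operatorname{div}[a(y)\nabla y+b(\nabla y)]=u$. There $a$ is locally Lipschitz and directionally differentiable, but $b$ is $C^1$, so the leading coefficient of the adjoint equation does not oscillate. The term $a(y)\nabla y$ is in general not globally Lipschitz and lies outside (A0).

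(c) H-closures are classical when the control itself is a leading coefficient [18], and their local character is studied by *Raitums* [14]. In (P) the control enters only the source, and the oscillations come from linearization. A related effect is known for the obstacle problem: *Harder/Wachsmuth* [8] use homogenization to study limiting normals, and *Rauls/Wachsmuth* [15] describe generalized derivatives by capacitary measures. The preservation of the affine hull in Lemma 3.3 is a uniform field relation from the theory of composites [13]. The Fokker–Planck argument is what keeps the limit inside the convex set.

(d) The variations in Step 3 of Theorem 3.4 are diffuse perturbations, as in *Li/Yong* [10]. The test function $p_\nu$ is the usual periodic corrector [2]. That every convex compact set of matrices is a Clarke Jacobian is due to *Bartl/Fabian* [1]; Theorem 3.5 prescribes the derivative of the solution operator as well. The fluxes in Theorem 3.5 and Example 3.6 are in general not directionally differentiable, and we claim no sharpness within that smaller class.
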